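# The Weights for Which LBFGS-Type Algorithms Converge on All Differentiable Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** LBFGS-type algorithms multiply the secant term of the BFGS update by a weight $t_k$, often built from function values. We ask which weights give convergence on every continuously differentiable uniformly convex function. Let $q_k=\|y_k\|^2/s_k^{\rm T}y_k$ and $t_k=\theta_k\tau(q_k)$, where $\tau$ is continuous and positive, and $\theta_k$ is any factor computed from the iteration data and confined to a compact interval of positive numbers. Take the identity as initial matrix, any dimension $n\ge3$, any memory $2\le m\le\infty$, and exact or Wolfe line searches. We prove that convergence on all such functions holds if and only if $q\tau(q)$ stays bounded away from zero and infinity as $q\to\infty$. Thus the spectral weight $1/q_k$ has the only admissible behavior at large curvature, up to bounded factors, and every truncated function-value weight fails. With the spectral weight, the algorithm minimizes every continuously differentiable convex function with a bounded level set, at a dimension-free rate if the gradient is Hölder continuous.

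**Keywords** unconstrained optimization, limited memory, weak secant equation, spectral scaling, convergence analysis

**2010 Mathematics Subject Classification** 90C30, 90C53, 65K05

## 0 Introduction

The problem studied here is
$$\min_{x\in R^n}f(x),$$
where $f$ is continuously differentiable. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Several quasi-Newton methods use the weighted BFGS update
$$B_{k+1}=B_k-\frac{B_ks_ks_k^{\rm T}B_k}{s_k^{\rm T}B_ks_k}+t_k\frac{y_ky_k^{\rm T}}{s_k^{\rm T}y_k}.\tag{1}$$
Yuan [1] obtained $t_k$ by interpolating function values. Qian, Shi, Liu and Shi [2] placed his weight in the family
$$t_k=\gamma\mu_k+(1-\gamma)(2-\mu_k),\qquad \mu_k=\frac{2(f_k-f_{k+1}+g_{k+1}^{\rm T}s_k)}{s_k^{\rm T}y_k},\tag{2}$$
truncated it to $[0.01,100]$, and studied the limited memory algorithms. The standard LBFGS method [3] corresponds to $\gamma=1/2$. Their experiments show little dependence on $\gamma$. They close by suggesting that the spectral weight of Cheng and Li [4],
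$$t_k=1/q_k,\qquad q_k=\frac{\|y_k\|^2}{s_k^{\rm T}y_k},\tag{3}$$
may do better in limited memory form than the standard method.

The convergence theorems of [2–4] cannot distinguish these weights. They assume that the Hessian lies between two positive multiples of the identity, and then (2) and (3) both stay in a compact interval of positive numbers. The gradient method with a line search needs no upper bound on the Hessian, since a continuous gradient is enough. This leads to the following question. *For which weights does an LBFGS-type algorithm converge on every continuously differentiable uniformly convex function?*

For full memory and $t_k=1$, the convex theory of Powell [5] and the recent rates of Ding, Jin, Yang and Zhou [6] rest on an upper bound for $q_k$. The closest positive results without a Lipschitz gradient alter the update further. Yuan, Zhang and Zhou [7] combine scaling with damping in a full memory method, and Mannel [8] skips stored pairs by a cautious test. On the negative side, Dai [9] and Diao [10] constructed nonconvex counterexamples. Xie [11] showed that BFGS can converge to a nonoptimal kink of a nonsmooth convex function.

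In this paper we answer the question for weights $t_k=\theta_k\tau(q_k)$ with a bounded factor $\theta_k$, starting from the identity matrix. For $n\ge3$ and $m\ge2$, the necessary and sufficient condition is that $\tau(q)$ be of exact order $1/q$ as $q\to\infty$ (Theorem 3.4). The algorithms of [2] do not meet this condition, whatever the value of $\gamma$, while the spectral algorithm does. This confirms the closing suggestion of [2] in the sense of worst-case convergence.

## 1 Algorithms

In this section we define the algorithms and the weight rules. Norms are Euclidean. We call $f$ uniformly convex with modulus $M>0$ if $f-\frac M2\|\cdot\|^2$ is convex. Put
$$\Delta_k=-g_k^{\rm T}s_k,\qquad v_k=y_k/\|y_k\|,\qquad \omega_k=t_kq_k.$$
The update (1) is then the map
$$\Phi_k(B)=B-\frac{Bs_ks_k^{\rm T}B}{s_k^{\rm T}Bs_k}+\omega_kv_kv_k^{\rm T},$$
and the spectral weight is the case $\omega_k=1$. Let $B_{i,k}=\Phi_{k-1}\circ\cdots\circ\Phi_i(I)$ for $i<k$, and let $B_{k,k}=I$.

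**Algorithm 1.1** (LBFGS-type algorithm with general weights)

**Step 1** Choose $x_0$ and a memory $m\in\{1,2,\dots,\infty\}$. Set $k:=0$.

**Step 2** Stop if $g_k=0$. Otherwise let $B_k=B_{\max\{0,k-m\},k}$ and $d_k=-B_k^{-1}g_k$.

**Step 3** Set $x_{k+1}=x_k+\alpha_kd_k$, with $\alpha_k>0$ given by one of two line searches, fixed for the run:
$$f_{k+1}\le f_k-c_1\Delta_k,\qquad g_{k+1}^{\rm T}s_k\ge-c_2\Delta_k,\tag{W}$$
where $0<c_1<\frac12$ and $c_1<c_2<1$, or
$$f_{k+1}\le f_k,\qquad g_{k+1}^{\rm T}s_k=0.\tag{E}$$

**Step 4** Choose $t_k>0$, store $(s_k,y_k,t_k)$, set $k:=k+1$ and return to Step 2.

**Remarks** (1) For finite $m$ this is the iteration of [2] with $H_0=I$ and no stopping tolerances. The case $m=\infty$ is the full memory method.

(2) For a run using the exact search (E), the constants in all estimates below are to be read as $c_1=1$ and $c_2=0$. With either search, $s_k^{\rm T}y_k\ge(1-c_2)\Delta_k>0$, so all the matrices are positive definite.

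(3) We use two standard identities, valid for positive definite $B$:
$$z^{\rm T}\Phi_k(B)z=\min_{\lambda\in R}(z+\lambda s_k)^{\rm T}B(z+\lambda s_k)+\omega_k(v_k^{\rm T}z)^2,\tag{4}$$
$$\det\Phi_k(B)=\det B\cdot\frac{\omega_k(s_k^{\rm T}y_k)^2}{\|y_k\|^2\,s_k^{\rm T}Bs_k}.\tag{5}$$
By (4), $\Phi_k$ is monotone in the positive semidefinite order (compare [12, Lemma 6.1]).

**Definition 1.2** A *weight rule* is a formula $t_k=\theta_k\tau(q_k)$ with the following properties. The function $\tau:(0,\infty)\to(0,\infty)$ is continuous. The factor $\theta_k$ is a deterministic function of $(x_j,f_j,g_j)_{j\le k+1}$ with values in a fixed compact interval of positive numbers. The rule has *spectral order* if
$$0<\liminf_{q\to\infty}q\tau(q)\le\limsup_{q\to\infty}q\tau(q)<\infty.\tag{6}$$

The weights (2), and any other function-value formula once truncated, are rules with $\tau\equiv1$. The weight (3) has $\theta_k\equiv1$ and $\tau(q)=1/q$.

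## 2 Convergence analysis

This section concerns weights comparable to (3). The dimension and the memory are arbitrary.

**Assumption 2.1** The function $f$ is continuously differentiable, and $0<a\le\omega_k\le b$ for all $k$.

Define
$$\Lambda=\begin{cases}(1+b)(1+mb)/a,&m<\infty,\\ e^{b-1}/a,&m=\infty,\end{cases}\qquad\sigma=\frac{1-c_2}{\sqrt\Lambda}.$$
For the spectral weight, $\Lambda=2(m+1)$ if $m<\infty$ and $\Lambda=1$ if $m=\infty$.

We first bound the effect of discarding the oldest triplet.

**Lemma 2.2** Under Assumption 2.1, $\det B_{i,k}\le(1+b)\det B_{i+1,k}$ for $i<k$.

**Proof** Suppose that $X\succeq Y\succ0$. Then $\Phi_j(X)\succeq\Phi_j(Y)$, and (5) gives
$$\frac{\det\Phi_j(X)}{\det\Phi_j(Y)}=\frac{\det X}{\det Y}\cdot\frac{s_j^{\rm T}Ys_j}{s_j^{\rm T}Xs_j}\le\frac{\det X}{\det Y}.$$
Apply this repeatedly, starting from $X=I+\omega_iv_iv_i^{\rm T}$ and $Y=I$. With $\Psi=\Phi_{k-1}\circ\cdots\circ\Phi_{i+1}$ we get $\det\Psi(X)\le(1+b)\det\Psi(I)$. Since $\Phi_i(I)\preceq X$, we have $B_{i,k}\preceq\Psi(X)$, while $\Psi(I)=B_{i+1,k}$. The lemma follows. □

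The next lemma says that, on average, each step changes the gradient by a fixed fraction of its length. It needs neither convexity nor a Lipschitz condition.

**Lemma 2.3** Under Assumption 2.1, whenever $x_K$ is defined,
$$\prod_{k<K}\|y_k\|\ge\sigma^K\prod_{k<K}\|g_k\|.\tag{7}$$

**Proof** Let $A_k=\|g_k\|^2/g_k^{\rm T}B_k^{-1}g_k$ and $\pi_k=\det\Phi_k(B_k)/\det B_k$. Since $B_ks_k=-\alpha_kg_k$, we have $\Delta_k^2/s_k^{\rm T}B_ks_k=g_k^{\rm T}B_k^{-1}g_k$. Hence (5) gives
$$\pi_k\ge\frac{a(1-c_2)^2\|g_k\|^2}{A_k\|y_k\|^2}.\tag{8}$$

Let $m<\infty$. For $k<m$ we have $\Phi_k(B_k)=B_{k+1}$. For $k\ge m$, Lemma 2.2 gives $\det\Phi_k(B_k)\le(1+b)\det B_{k+1}$. Repeated use of that lemma also gives $\det B_K\le(1+b)^{\min\{K,m\}}$. Therefore $\prod_{k<K}\pi_k\le(1+b)^K$. Moreover $B_k\preceq(1+mb)I$, so $A_k\le1+mb$. Multiplying the inequalities (8) proves (7).

Let $m=\infty$. We use the potential $\psi(B)={\rm tr}\,B-n-\ln\det B\ge0$ of Byrd and Nocedal [13]. By (8) and $A_k-\ln A_k\ge1$,
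$$\psi(B_{k+1})-\psi(B_k)=\omega_k-A_k-\ln\pi_k\le b-1-\ln a+\ln\frac{\|y_k\|^2}{(1-c_2)^2\|g_k\|^2}.$$
Summing from $\psi(B_0)=0$ proves (7). □

**Theorem 2.4** Let Assumption 2.1 hold for an infinite run.

(1) If $y_k\to0$, then $\liminf\|g_k\|=0$. In particular, if $\{x_k\}$ converges, its limit is stationary.

(2) Suppose that $f$ is real analytic, that $D=\{x:f(x)\le f_0\}$ is bounded, and that $f$ is nonincreasing along each segment from $x_k$ to $x_{k+1}$. Then $\liminf\|g_k\|=0$.

**Proof** (1) The geometric means of $\|y_k\|$ tend to zero. By (7), so do those of $\|g_k\|$.

(2) If $s_k\not\to0$, a subsequence of the segments converges to a segment of positive length, on which $f$ equals $\lim f_k$. By analyticity, $f$ has this value on a whole line, which contradicts the boundedness of $D$. Thus $s_k\to0$. Uniform continuity of $\nabla f$ on $D$ gives $y_k\to0$, and (1) applies. □

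For convex functions, a small decrease forces a small $y_k$. Let
$$w(h)=\sup\{\|\nabla f(x+z)-\nabla f(x)\|:x\in D,\ \|z\|\le h\}.$$

**Lemma 2.5** If $f$ is convex and continuously differentiable, then for all $h>0$,
$$f_k-f_{k+1}\ge c_1\Big(h\|y_k\|-\int_0^hw(\lambda)\,d\lambda\Big).\tag{9}$$

**Proof** Let $(x,z)$ be $(x_k,x_{k+1})$ or $(x_{k+1},x_k)$, and let $v$ be the unit vector along $\nabla f(x)-\nabla f(z)$. Then
$$f(z)+\nabla f(z)^{\rm T}(x-hv-z)\le f(x-hv)\le f(x)-h\nabla f(x)^{\rm T}v+\int_0^hw.$$
Hence $J(x,z):=f(x)-f(z)-\nabla f(z)^{\rm T}(x-z)\ge h\|y_k\|-\int_0^hw$. Under (W), $J(x_{k+1},x_k)\le\Delta_k\le(f_k-f_{k+1})/c_1$. Under (E), $J(x_k,x_{k+1})=f_k-f_{k+1}$. This gives (9) in both cases. □

We can now state the convergence theorem for convex problems.

**Theorem 2.6** Let Assumption 2.1 hold, let $f$ be convex, and let $D$ have finite diameter $R$. Put $E_k=f_k-\min f$.

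(1) The run stops at a minimizer, or $E_k\to0$.

(2) If $\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|^\beta$ for all $x,z$, where $0<\beta\le1$, then for $K\ge1$,
$$E_K\le L\Big(\frac R\sigma\Big)^{1+\beta}\Big(\frac{1+\beta}{c_1K}\Big)^\beta.$$

(3) If in addition $\beta=1$ and $f$ is uniformly convex with modulus $M$, then
$$E_K\le(1-c_1\sigma^2M/L)^KE_0.$$

**Proof** (1) Consider an infinite run. The left side of (9) tends to zero, so $\limsup\|y_k\|\le w(h)$ for every $h>0$. Since $D$ is compact, $w(h)\to0$ as $h\to0$. Thus $y_k\to0$, and $\liminf\|g_k\|=0$ by Theorem 2.4. Finally, $E_k$ is nonincreasing and $E_k\le R\|g_k\|$.

(2) Assume $E_K>0$ and put $p=1+1/\beta$. Taking $h=(\|y_k\|/L)^{1/\beta}$ in (9) gives
$$E_k-E_{k+1}\ge\frac{c_1\|y_k\|^p}{pL^{1/\beta}}.\tag{10}$$
By convexity of $t\mapsto t^{1-p}$ and $E_k\le R\|g_k\|$,
$$E_{k+1}^{1-p}-E_k^{1-p}\ge(p-1)\frac{E_k-E_{k+1}}{E_k^p}\ge\frac{c_1}{(1+\beta)L^{1/\beta}R^p}\Big(\frac{\|y_k\|}{\|g_k\|}\Big)^p.$$
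Sum over $k<K$. By (7) and the arithmetic–geometric mean inequality, the last factors sum to at least $K\sigma^p$. Rearranging gives the bound.

(3) From (10) and $\|g_k\|^2\ge2ME_k$, the numbers $z_k=1-E_{k+1}/E_k\in[0,1]$ satisfy $z_k\ge c_1M\|y_k\|^2/(L\|g_k\|^2)$. By (7), their arithmetic mean $\bar z$ over $k<K$ is at least $c_1\sigma^2M/L$. Since $E_K/E_0=\prod_{k<K}(1-z_k)\le(1-\bar z)^K$, the proof is complete. □

The passage from a product inequality to rates in (2) and (3) follows the analyses of full memory BFGS in [6, 14]. For the spectral weight with (W) and finite $m$, the factor in (3) is
$$1-\frac{c_1(1-c_2)^2M}{2(m+1)L}.$$
It depends on neither the dimension nor the scale of $f$.

## 3 Counterexamples

In this section we show that every weight rule violating (6) fails. As in [9, 10], the iteration data are prescribed first and the function is built afterwards.

A *formal run* is specified by vectors $g_k\ne0$ and numbers $\Delta_k>0$. Starting from $x_0=0$ and $f_0=0$, we put
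$$u_k=-\frac{B_k^{-1}g_k}{g_k^{\rm T}B_k^{-1}g_k},\qquad s_k=\Delta_ku_k,\qquad x_{k+1}=x_k+s_k,\qquad f_{k+1}=f_k-\tfrac12\Delta_k.$$
We require $g_{k+1}^{\rm T}u_k=0$. The weights and the matrices are computed from these data by the given rule. In a formal run,
$$g_k^{\rm T}u_k=-1,\qquad y_k^{\rm T}u_k=1,\qquad y_k^{\rm T}u_{k+1}=0,\qquad q_k=\|y_k\|^2/\Delta_k.\tag{11}$$
The third identity holds because $B_{k+1}s_k=t_ky_k$ gives $t_ky_k^{\rm T}B_{k+1}^{-1}g_{k+1}=s_k^{\rm T}g_{k+1}=0$.

The vector $u_{k+1}$ is the unique minimizer of $z^{\rm T}B_{k+1}z$ subject to $g_{k+1}^{\rm T}z=-1$. By (11), it is also the unique minimizer on
$$Z_{k+1}=\{z:g_{k+1}^{\rm T}z=-1,\ y_k^{\rm T}z=0\}.$$
On this set the term $\omega_k(v_k^{\rm T}z)^2$ in (4) vanishes. Hence **$u_{k+1}$ does not depend on $\Delta_k$ or $\omega_k$**. We may therefore choose $g_{k+2}$ first and $\Delta_k$ afterwards. The next lemma describes how $\omega_k$ then controls $u_{k+2}$.

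**Lemma 3.1** Let $m\ge2$. Fix $g_0,\dots,g_{k+2}$ and $\Delta_0,\dots,\Delta_{k-1}$, and regard $u_{k+2}$ as a function of $\omega_k$.

(1) If $g_k,g_{k+1},g_{k+2}$ are linearly independent, then $y_k^{\rm T}u_{k+2}\to0$ as $\omega_k\to\infty$.

(2) If $g_{k+2}^{\rm T}u_k=\varepsilon>0$, then $y_k^{\rm T}u_{k+2}\to-1/\varepsilon$ as $\omega_k\to0$.

**Proof** Since $m\ge2$, we have $B_{k+2}=\Phi_{k+1}(\Phi_k(A))$ with a fixed positive definite matrix $A$. Define $C\succeq0$ by
$$z^{\rm T}Cz=\min_{\lambda,\lambda'}(z+\lambda u_k+\lambda'u_{k+1})^{\rm T}A(z+\lambda u_k+\lambda'u_{k+1}).$$
Its kernel is ${\rm span}\{u_k,u_{k+1}\}$. Applying (4) twice and using $v_k^{\rm T}u_{k+1}=0$, we see that $u_{k+2}$ minimizes
$$z^{\rm T}Cz+\omega_k(v_k^{\rm T}z)^2\qquad\text{on }Z_{k+2}.$$

(1) The vectors $y_k,y_{k+1},g_{k+2}$ are independent, so some $z_0\in Z_{k+2}$ satisfies $y_k^{\rm T}z_0=0$. Then $\omega_k(v_k^{\rm T}u_{k+2})^2\le z_0^{\rm T}Cz_0$, which proves the claim.

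(2) For $z=\lambda u_k+\lambda'u_{k+1}$ we have $g_{k+2}^{\rm T}z=\lambda\varepsilon$ and $y_{k+1}^{\rm T}z=\lambda\varepsilon+\lambda'$. Thus $Z_{k+2}$ meets $\ker C$ only at $z_0=u_{k+1}-u_k/\varepsilon$, and $C$ is positive definite on the subspace $Z_{k+2}-z_0$. Since
$$(u_{k+2}-z_0)^{\rm T}C(u_{k+2}-z_0)=u_{k+2}^{\rm T}Cu_{k+2}\le\omega_k(v_k^{\rm T}z_0)^2,$$
we obtain $u_{k+2}\to z_0$. Finally, $y_k^{\rm T}z_0=-1/\varepsilon$ by (11). □

**Lemma 3.2** Let $n\ge3$ and $m\ge2$, and let the weight rule violate (6). Then there is an infinite formal run such that
$$\|g_k\|\le2,\qquad g_k\to g_\infty\ne0,\qquad g_j^{\rm T}u_k\ge-\tfrac14\quad(j>k),\tag{12}$$
$$\|s_k\|^2\le\Delta_k/100,\qquad\|s_{k+1}\|\le\Delta_k/200.\tag{13}$$

**Proof** Let $e_1,e_2,e_3$ be the first three coordinate vectors, and take $g_0=e_1$ and $g_1=e_2$. Then $u_0=-e_1$ and $u_1=-e_1-e_2$. Further choices are made in the order $g_2,\Delta_0,g_3,\Delta_1,\dots$. The pair $(g_{k+2},\Delta_k)$ determines $u_{k+2}$.

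When $\Delta_k$ is chosen, (13) only requires it to be sufficiently small, and we always impose this. Put $R_k=\max_{i<k}\|u_i\|\ge1$.

*Case 1: $\limsup_{q\to\infty}q\tau(q)=\infty$.* Since $q_k=\|y_k\|^2/\Delta_k$ and $\theta_k$ is bounded below, we can make $\omega_k$ arbitrarily large with an arbitrarily small $\Delta_k$. Put $\eta_0=1$, and put $\eta_k=2^{-k-2}/R_k$ for even $k\ge2$.

Let $k$ be even, and suppose that the run is defined up to $g_{k+1}$ and $u_{k+1}$. The vectors $g_k,g_{k+1}$ are independent, because $g_k^{\rm T}u_k=-1$, $g_{k+1}^{\rm T}u_k=0$ and $g_{k+1}\neq0$. The hyperplane $u_{k+1}^\perp$ has dimension at least two and does not contain $g_{k+1}$. It therefore contains a unit vector $z$ outside ${\rm span}\{g_k,g_{k+1}\}$. Set
$$g_{k+2}=y_k/\eta_k+\tfrac12\eta_{k+2}^2z.\tag{14}$$
Then $g_{k+2}^{\rm T}u_{k+1}=0$. By Lemma 3.1(1), we can choose $\Delta_k$ so that $|y_k^{\rm T}u_{k+2}|\le\eta_k/2$. Taking the inner product of (14) with $u_{k+2}$ gives
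$$\|u_{k+2}\|\ge\eta_{k+2}^{-2}.$$
Next set
$$g_{k+3}=(1+\eta_{k+2})\Big(g_{k+2}+\frac{u_{k+2}}{\|u_{k+2}\|^2}\Big),$$
which is orthogonal to $u_{k+2}$. Choose any sufficiently small $\Delta_{k+1}$. This determines $u_{k+3}$ and completes one cycle.

For even $k\ge2$ we have $y_k=\eta_kg_k+(1+\eta_k)u_k/\|u_k\|^2$. As long as $\|g_k\|\le2$, it follows that
$$\|g_{k+1}-g_k\|\le3\eta_k,\qquad\|g_{k+2}-g_k\|\le(1+\eta_k)\eta_k+\tfrac12\eta_{k+2}^2\le3\eta_k.$$
Summing over even indices gives
$$\|g_j-g_k\|\le2^{-k}/R_k\qquad(j\ge k\ge2,\ k\text{ even}).\tag{15}$$
Since $\|y_0\|=\sqrt2$ and $\|g_2-y_0\|<0.01$, induction shows that $1<\|g_j\|<2$ for all $j\ge2$. The construction therefore continues indefinitely, and $g_j$ has a nonzero limit.

For even $k\ge0$, (14) gives
$$g_{k+2}^{\rm T}u_k\ge1/\eta_k-\tfrac12\eta_{k+2}^2R_{k+2}>0.$$
Also $g_{k+1}^{\rm T}u_k=g_{k+2}^{\rm T}u_{k+1}=0$. Applying (15) at the index $k+2$ proves the last part of (12) for both $u_k$ and $u_{k+1}$.

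*Case 2: $\liminf_{q\to\infty}q\tau(q)=0$.* Now we can make $\omega_k$ arbitrarily small with an arbitrarily small $\Delta_k$. We carry along vectors $p_{k+1}$ satisfying
$$p_{k+1}^{\rm T}u_{k+1}=1,\qquad p_{k+1}^{\rm T}u_k=0,$$
beginning with $p_1=e_3-e_2$. Given the run up to $g_{k+1}$ and $u_{k+1}$, put
$$\kappa_k=\frac{2^{-k}}{40R_{k+2}},\qquad\varepsilon_k=\frac{\kappa_k}{\|y_k\|},\qquad g_{k+2}=g_{k+1}+p_{k+1}+\varepsilon_ky_k.$$
By (11), $g_{k+2}^{\rm T}u_{k+1}=0$ and $g_{k+2}^{\rm T}u_k=\varepsilon_k$. By Lemma 3.1(2), we can choose $\Delta_k$ so that $|y_k^{\rm T}u_{k+2}|\ge1/(2\varepsilon_k)$. Then $p_{k+2}=y_k/(y_k^{\rm T}u_{k+2})$ has the two required properties, and $\|p_{k+2}\|\le2\kappa_k$.

It follows that $\sum\|y_k\|<\infty$ and that, for $j\ge k+2$,
$$\|g_j-(g_{k+1}+p_{k+1})\|\le3\sum_{l\ge k}\kappa_l\le\frac{3}{20R_{k+2}}.$$
Since $(g_{k+1}+p_{k+1})^{\rm T}u_k=0$, this gives $g_j^{\rm T}u_k\ge-3/20$. For $k=0$ it gives $\|g_j-e_3\|\le3/20$ for all $j\ge2$. Thus (12) holds. □

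It remains to fit a function to these data. We use smooth maxima, a standard device for gluing convex functions (see [15]).

**Lemma 3.3** For a formal run satisfying (12) and (13), the sequence $x_k$ has a limit $x_\infty$. There is a continuously differentiable function $f$, uniformly convex with modulus $1$ and of class $C^\infty$ outside $x_\infty$, such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.

**Proof** Since $\Delta_k\le2\|s_k\|$, (13) gives $\|s_{k+1}\|\le\|s_k\|/100$ and $\Delta_{k+1}\le\Delta_k/100$. Hence the limits $x_\infty$ and $f_\infty$ exist, and
$$T_k:=\sum_{j>k}\|s_j\|\le\frac{\Delta_k}{100}\le\frac{\|s_k\|}{50},\qquad0\le f_{k+1}-f_\infty\le T_k.$$
In particular $x_k\ne x_\infty$. For $0\le j\le\infty$ define
$$Q_j(x)=f_j+g_j^{\rm T}(x-x_j)+\tfrac12\|x-x_j\|^2,$$
and let $P(x)=Q_\infty(x)+\frac12\|x-x_\infty\|^2$.

We need two estimates. First, for $k<j\le\infty$, (12) and (13) give
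$$Q_j(x_k)\le f_k-\tfrac12\Delta_k+\tfrac14\Delta_k+2T_k+2\|s_k\|^2\le f_k-0.21\Delta_k.$$
Adding at most $2\|s_k\|^2$ for $P$, we obtain
$$\max\{P(x_k),Q_j(x_k)\}<f_k-\Delta_k/10\qquad(j>k).\tag{16}$$
Second, if $\|x-x_\infty\|\le T_k$, then
$$Q_k(x)\le f_k-\Delta_k+4T_k+2\|s_k\|^2\le f_{k+1}-0.44\Delta_k,$$
$$P(x)\ge f_\infty-2T_k\ge f_{k+1}-0.03\Delta_k.$$
Therefore
$$Q_k(x)<P(x)-\Delta_k/10\qquad(\|x-x_\infty\|\le T_k).\tag{17}$$

Let $\chi_k$ be an even convex $C^\infty$ function with $\chi_k(t)=|t|$ for $|t|\ge\Delta_k/10$. Define
$$F_{-1}=P,\qquad F_k=\tfrac12\big(F_{k-1}+Q_k+\chi_k(F_{k-1}-Q_k)\big).$$
Then $F_k\ge\max\{F_{k-1},Q_k\}$, with equality wherever the two arguments differ by at least $\Delta_k/10$. Since $|\chi_k'|\le1$, the gradient $\nabla F_k(x)$ is a convex combination of $\nabla F_{k-1}(x)$ and $\nabla Q_k(x)$. Since also $\chi_k''\ge0$, induction gives $\nabla^2F_k\succeq I$.

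The functions $Q_k-Q_\infty$ are affine, with coefficients tending to zero. Hence, for each $r>0$ and all large $k$, we have $Q_k+\Delta_k/10\le P\le F_{k-1}$ on $\{\|x-x_\infty\|\ge r\}$. On this set the sequence $F_k$ is eventually constant in $k$. By (17), $F_k(x_\infty)=P(x_\infty)$ for all $k$. Thus $f=\lim F_k$ is finite, uniformly convex with modulus $1$, and $C^\infty$ outside $x_\infty$.

By (17), $F_K=P$ on the ball of radius $T_K$ about $x_\infty$. At interior points $x\ne x_\infty$ of this ball, $\nabla f(x)$ is therefore a convex combination of $\nabla P(x)$ and the vectors $g_k+x-x_k$ with $k>K$. Hence $\nabla f(x)\to g_\infty$ as $x\to x_\infty$. A finite convex function is continuous, so the mean value theorem shows that $f$ is continuously differentiable at $x_\infty$ as well.

Finally, $\|x_k-x_\infty\|\le T_i$ for $i<k$, so (17) gives $F_{k-1}=P$ near $x_k$. By (16), $F_k=Q_k$ near $x_k$. Only finitely many later operations can affect a small neighborhood of $x_k$, and (16) shows that none of them does once the neighborhood is small enough. Thus $f=Q_k$ near $x_k$, which proves the lemma. □

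We are now ready for the main theorem. A run is called *successful* if it stops at or converges to the minimizer.

**Theorem 3.4** Fix $n\ge3$, $2\le m\le\infty$, the constants in (W), and a weight rule. For Algorithm 1.1 the following statements are equivalent.

(i) On every continuously differentiable uniformly convex function on $R^n$, every run using (E) is successful.

(ii) On every such function, every run using (W) is successful.

(iii) The rule has spectral order.

If (iii) fails, there is such a function, of class $C^\infty$ outside one point, and a run satisfying both (E) and (W) that converges to a nonstationary point.

**Proof** Assume (iii), and let $f$ be uniformly convex with modulus $M$. Then $q_k\ge s_k^{\rm T}y_k/\|s_k\|^2\ge M$. By (6) and continuity, $q\tau(q)$ lies between two positive constants on $[M,\infty)$. Hence Assumption 2.1 holds. Theorem 2.6(1) and uniform convexity give (i) and (ii).

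Assume that (iii) fails, and take the formal run and the function from Lemmas 3.2 and 3.3. We have $g_{k+1}^{\rm T}s_k=0$ and $f_{k+1}=f_k-\frac12\Delta_k$. Thus each step reaches the unique minimizer along its search line and also satisfies (W). By induction, the formal run is a run of Algorithm 1.1. Its limit satisfies $\nabla f(x_\infty)=g_\infty\ne0$. The proof is complete. □

**Corollary 3.5** For each $n\ge3$ and $2\le m\le\infty$ there are a continuously differentiable uniformly convex function and a starting point with the following property. With exact line searches, the algorithms with the weights (2) converge to the same nonstationary point for all real $\gamma$, with or without truncation to $[0.01,100]$. The algorithm with the weight (3) is successful on the same problem.

**Proof** Apply the construction to the rule $t_k\equiv1$. Along that run $\mu_k=1$, so (2) gives $t_k=1$ for every $\gamma$. The last assertion follows from Theorem 2.6. □

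**Remarks** (1) The restrictions $n\ge3$ and $m\ge2$ in Theorem 3.4 cannot be dropped. Under (E), the next direction minimizes the first term of (4) on $Z_{k+1}$. If $m=1$, that term involves no weight. If $n=2$, the set $Z_{k+1}$ is a single point. If $n=1$, one step reaches the minimizer. In all three cases the iterates coincide with those of the spectral algorithm, so (i) holds for every rule.

(2) Condition (6) restricts only large values of $q$. Multiplying the truncated weight (2) by $\min\{1,b/q_k\}$, for any fixed $b>0$, gives a rule of spectral order. This factor equals one on every convex problem whose gradient has Lipschitz constant at most $b$.

## 4 Conclusion

For the weight rules of Definition 1.2, with $n\ge3$ and $m\ge2$, we have characterized convergence on all continuously differentiable uniformly convex functions. The weight must be of exact order $s_k^{\rm T}y_k/\|y_k\|^2$ when that quotient is small. Function values entering through a bounded factor cannot change this requirement. Truncating $t_k$ to a fixed interval violates it, whereas truncating $t_k\|y_k\|^2/s_k^{\rm T}y_k$ to a fixed positive interval gives all the conclusions of Section 2.

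These are worst-case results, and they do not compare running times on typical smooth problems. We have not treated initial matrices that change from one iteration to the next. It also remains open whether the factor $m+1$ in the rates for the limited memory spectral algorithm is necessary.
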